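# Averaging in Wireless Sensor Networks without Acknowledgements: One-Way Random Grouping and Its Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Random Grouping (DRG) averages the values in a sensor network by letting random leaders call their neighbors, collect their values and announce the group mean. We improve its convergence theorem in two ways. Consider a fixed connected network with $n$ nodes, maximum degree $d-1$ and algebraic connectivity $a\le1$, running in synchronous rounds with real-valued messages. Let $\Lambda$ be the ratio of the initial to the desired squared error.

First, we give a variant in which leaders broadcast, broadcasts may collide, and nobody replies. It reaches the desired accuracy in $O(d\log\Lambda/\sqrt a)$ rounds and $O(n\log\Lambda/\sqrt a)$ expected transmissions. Each node stores one number per neighbor, knows $d$, and knows $a$ within a constant factor. The transmission bound is smaller than the original one by a factor $\Omega(d/\sqrt a)$. On regular graphs it is smaller than the bounds for accelerated flooding and accelerated gossip with uniform weights by a factor $\Omega(\sqrt d)$. Both of our bounds are worst-case optimal among algorithms whose transmitters are chosen by independent coins of a common bias.

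Second, we show that the original algorithm, with grouping probability $p_g\le 1/d$, needs $O(\log\Lambda/(p_ga))$ rounds. For $p_g\le1/(2d)$ and polynomially small error and failure probability, this is tight on every such graph. We also give bounds for $a>1$.

**Index Terms:** Randomized algorithms, Distributed averaging, Sensor networks, Radio collisions, Algebraic connectivity, Lower bounds.

## I. INTRODUCTION

Localized averaging algorithms suit sensor networks because they maintain no routes or trees. Their main cost is the number of times each node must use its radio. A broadcast can reach many neighbors at once, so one would like a denser network to make this cost smaller.

Chen, Pandurangan and Xu [1] proposed *Distributed Random Grouping* for this purpose. In a round of their algorithm DRG Ave, each node becomes a leader with probability $p_g$ and broadcasts a group call message (GCM). Nodes that hear exactly one call return their values in joining acknowledgements (JACKs). The leader then broadcasts the group mean in a group assignment message (GAM).

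Let $\phi_0$ be the initial sum of squared deviations from the average, and let $\Lambda=\phi_0/\varepsilon^2$. The main theorem of [1] states that, for $\kappa\ge2$ and with probability at least $1-\Lambda^{1-\kappa}$, all values are within $\varepsilon$ of the average after

$$O\!\left(\frac{\kappa\, d\,\log\Lambda}{p_g\,p_s\,(1+\alpha)\,a}\right)\tag{1}$$

rounds. Here $d$ is the maximum degree plus one, and $a=a(G)$ is the second smallest Laplacian eigenvalue of the network $G$. The number $p_s$ is the least probability that a leader is joined by all its neighbors. Finally, $\alpha=a(H)/a(G)$, where $H$ joins nodes at distance at most two. For general graphs, (1) gives $O(\kappa d^3\log\Lambda/((1+\alpha)a))$.

Write $a_1=\min\{a,1\}$. In this paper we present *One-Way DRG*, which keeps the leaders and the collisions of DRG and sends neither JACKs nor GAMs. With the same accuracy and confidence, it needs

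$$O\!\left(\frac{\kappa\, d\,\log\Lambda}{\sqrt{a_1}}\right)\text{ rounds}\qquad\text{and}\qquad O\!\left(\frac{\kappa\, n\,\log\Lambda}{\sqrt{a_1}}\right)\text{ expected transmissions.}\tag{2}$$

A round is now a single radio slot, and the transmission bound has no degree factor. In exchange, each node keeps a table indexed by its neighbors, and the nodes share $d$ and a constant-factor estimate of $a_1$. We prove matching worst-case lower bounds for algorithms whose transmitters are chosen by independent coins of a common bias. We also sharpen (1) for the unmodified DRG Ave by counting the groups that collisions leave incomplete.

The difficulty in removing acknowledgements is that a sender does not know who heard it, so the sum of the values is no longer conserved. One-Way DRG instead makes the true average the only equilibrium of its estimates. The neighbor tables make the sampling noise vanish at that equilibrium. Our analysis uses a potential in which this noise is counted node by node, so correlations among the listeners of a broadcast cost nothing.

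## II. RELATED WORK AND COMPARISON

The analysis in [1] adapts the potential method of Ghosh and Muthukrishnan [2]. Chen and Hu [3] extend it to changing graphs, and Jesus et al. [4] discuss the sensitivity of DRG to lost messages. Spiro [5] bounds the rate of averaging over random hyperedges, including open neighborhoods of regular graphs. Our analysis of DRG Ave uses the same kind of quadratic form, but handles collisions and irregular graphs.

On a regular graph with uniform weights, pairwise gossip [6] and plain flooding use $O(nd/a)$ transmissions to reduce the error by a constant factor. Second-order flooding [7], [8] lowers this to $O(n\sqrt{d/a})$, provided that every node hears every neighbor in every step. The accelerated gossip of Even et al. [9] uses $O(\sqrt{R_{\max}|\mathcal E|/a})$ two-way exchanges when edges are chosen uniformly from the edge set $\mathcal E$. The resistance parameter $R_{\max}$ lies between $n-1$ and $|\mathcal E|$, so on regular graphs this bound lies between orders $n\sqrt{d/a}$ and $nd/\sqrt a$. These are the best published bounds we know for localized algorithms on general topologies. For $a\le1$, (2) is below them by a factor $\Omega(\sqrt d)$.

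Broadcast gossip [10] needs no replies, and Frasca and Fagnani [11] analyze it under the collision rule used here. Its limit is random and in general differs from the average. Exact one-way methods use companion variables [12], weights [13], or running sums that tolerate losses [14]. We know of no bound for them that improves on flooding. Aggregation trees [15] and path averaging [16] can use fewer transmissions than (2), but they need a global structure or node locations. We claim no improvement over those methods.

Our algorithm combines two known ideas. Its expected update is a proportional-integral consensus estimator in the style of Freeman, Yang and Lynch [17]. Related self-correcting schemes, including ones for lost packets, appear in [18]. Its table correction is the control variate of SAGA [19], for which accelerated centralized versions are known [20]. Our contribution is a combination that works with colliding one-way broadcasts, together with the rate (2) and the matching lower bounds.

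## III. OVERVIEW

The network is a fixed connected undirected graph $G(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and Laplacian $\mathcal L$. Node $j$ has neighbor set $\mathcal N(j)$ and degree $d_j$. We put $\tilde{\mathcal N}(j)=\mathcal N(j)\cup\{j\}$ and $d=\max_jd_j+1$. The inputs $v_j^{(0)}$ are real numbers with mean $\bar v$. The all-ones vector is $\mathbf u$, and logarithms are natural unless a base is shown.

We use the round model of [1]. In each round the nodes become leaders independently with probability $p_g\in(0,1)$. Node $j$ receives the GCM of a neighbor $i$ exactly when $i$ is the only leader in $\tilde{\mathcal N}(j)$. This has probability $p_g(1-p_g)^{d_j}$.

The idea of the algorithm is as follows. Each node keeps an estimate $v_j$ and a scaled running total $z_j$ of its past estimates. The estimate is pulled weakly toward the node's own input and toward the estimates it hears. A lasting disagreement between neighbors accumulates in $z_i-z_j$ and produces a growing correction. Because a node hears each neighbor only rarely, it remembers the last observed value of this difference.

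Section IV gives the algorithm. Section V proves the upper and lower bounds, analyzes DRG Ave, and treats failures. Section VI discusses implementation, and Section VII concludes.

## IV. ALGORITHMS

The nodes share $p_g$, $d$ and a tuning parameter $s\in(0,1]$. They set

$$q=p_g(1-p_g)^{d-1},\qquad h=q/32,\qquad \theta=sh .$$

Node $j$ stores its input, $v_j$, $z_j$, and a number $f_{ji}$ for each $i\in\mathcal N(j)$. Initially $v_j=v_j^{(0)}$ and $z_j=f_{ji}=0$. Fig. 1 describes one round. All right-hand sides refer to values at the start of the round.

> **Alg: One-Way DRG**
>
> 1. Each node $i$ becomes a leader with probability $p_g$. A leader broadcasts $GCM\equiv(i,v_i,z_i)$.
> 2. A node $j$ that receives a GCM accepts it with probability $(1-p_g)^{d-1-d_j}$. If it accepts the GCM of $i$, it computes
> $$c_j=\tfrac18(v_i-v_j)+(z_i-z_j-f_{ji})$$
> and sets $f_{ji}\leftarrow z_i-z_j$. Every other node takes $c_j=0$.
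> 3. Every node sets
> $$v_j\leftarrow v_j+\theta\,(v_j^{(0)}-v_j)+q\sum_{i\in\mathcal N(j)}f_{ji}+c_j,\qquad z_j\leftarrow z_j+h\,v_j .$$

*Fig. 1. One round of One-Way DRG.*

Let $\xi_{ji}$ be the indicator that $j$ accepts the GCM of $i$. The analysis uses only that these indicators are independent of earlier rounds and satisfy

$$E[\xi_{ji}]=q,\qquad \sum_{i\in\mathcal N(j)}\xi_{ji}\le1,\qquad q\le\min\Big\{\frac14,\ \frac1{2(d-1)}\Big\}.\tag{3}$$

The last inequality follows from $p_g(1-p_g)\le1/4$ and $te^{-t}\le 1/e$ with $t=p_g(d-1)$.

## V. ANALYSIS

We measure the number of rounds and the expected number of transmissions.

***Definition 1*** (as in [1]): The error vector is $\mathbf x=\mathbf v-\bar v\mathbf u$, and the potential is $\phi=\|\mathbf x\|^2$. Its value after $t$ rounds is $\phi_t$.

Here $\bar v$ is always the mean of the inputs. If $\phi\le\varepsilon^2$, every estimate is within $\varepsilon$ of $\bar v$. Our main result is the following.

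***Theorem 2:*** Let $G$ be connected, $p_g\in(0,1)$, $s\in(0,1]$, $\kappa\ge2$ and $\Lambda=\phi_0/\varepsilon^2\ge2$. Put

$$\gamma=\frac q{128}\min\Big\{s,\frac as\Big\},\qquad \tau=\left\lceil\frac{\kappa\log\Lambda+\log(2+2s^2/a)}{\gamma}\right\rceil .$$

With probability at least $1-\Lambda^{1-\kappa}$, One-Way DRG satisfies $|v_j^{(t)}-\bar v|\le\varepsilon$ for all nodes $j$ and all $t\ge\tau$. In particular, if $p_g=1/d$ and $s=\Theta(\sqrt{a_1})$, then

$$\tau=O\!\left(\frac{\kappa\,d\,\log\Lambda}{\sqrt{a_1}}\right).$$

Table I compares the bounds.

**TABLE I.** Orders of the bounds per constant-factor error reduction, on regular graphs with $a\le1$ and uniform weights.

| Algorithm | Communication | Rounds | Transmissions |
|---|---|---|---|
| DRG Ave, bounds of [1] | GCM, JACKs, GAM | at least $d/a$ | at least $nd/a$ |
| DRG Ave, Theorem 8 | GCM, JACKs, GAM | $d/a$ | $nd/a$ |
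| Accelerated gossip [9] | two-way pairs | asynchronous | $n\sqrt{d/a}$ to $nd/\sqrt a$ |
| Second-order flooding [7], [8] | all neighbors heard | $\sqrt{d/a}$ | $n\sqrt{d/a}$ |
| One-Way DRG | GCM only | $d/\sqrt a$ | $n/\sqrt a$ |

### A. Proof of Theorem 2

We enlarge $\phi$ to a potential that contracts in every round. Throughout, a prime marks a value after one round, and expectations are conditional on the state before that round. Put $r=\min\{s,a/s\}$, so that

$$r\le s\le 1,\qquad r^2\le rs\le a,\qquad \gamma=rh/4,\qquad h\le1/128 .$$

Since $\mathbf x^{(0)}\perp\mathbf u$, there is a vector $\mathbf z^*$ with $q\mathcal L\mathbf z^*=\theta\mathbf x^{(0)}$. Let $\mathbf y=\mathbf z-\mathbf z^*$. By (3), the table entries in $E[c_j]$ cancel those in step 3. Therefore

$$E[\mathbf x']=(1-\theta)\mathbf x-q\mathcal L\big(\tfrac18\mathbf x+\mathbf y\big),\qquad \mathbf y'=\mathbf y+h\mathbf x+h\bar v\mathbf u.\tag{4}$$

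Take an orthonormal eigenbasis of $q\mathcal L$, with eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n$. We have $\mu_2=qa$ and $\mu_n\le2(d-1)q\le1$. Write $\hat x_l,\hat y_l$ for coordinates in this basis, and define

$$V(\mathbf x,\mathbf y)=\hat x_1^2+\sum_{l\ge2}V_{\mu_l}(\hat x_l,\hat y_l),\qquad V_\mu(x,y)=x^2+\frac\mu h\,y^2+(r+2\mu)\,xy .$$

The function $V$ does not depend on $\hat y_1$, so the last term of (4) plays no role.

Let $U_\mu(x,y)=x^2+(\mu/h)y^2$. For $qa\le\mu\le1$ we have $r^2\le\mu/(32h)$ and $\mu^2\le\mu/(128h)$. Hence $(r+2\mu)^2\le2r^2+8\mu^2\le\mu/(8h)$. The cross term of $V_\mu$ is thus at most $U_\mu/(2\sqrt8)$ in absolute value, and

$$\tfrac45U_\mu\le V_\mu\le\tfrac65U_\mu.\tag{5}$$

***Lemma 3:*** The mean update satisfies

$$V(E[\mathbf x'],\mathbf y')\le(1-\gamma)V(\mathbf x,\mathbf y)-\frac q8\,\mathbf x^T\mathcal L\mathbf x .$$

*Proof:* The coordinate $\hat x_1$ is multiplied by $1-\theta$, and $(1-\theta)^2\le1-\gamma$.

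Fix another coordinate, with eigenvalue $\mu$. Put $\sigma=\theta+\mu/8\le1/7$ and $w=r+2\mu$. By (4), its increments are $\Delta x=-\sigma x-\mu y$ and $\Delta y=hx$. Expanding gives

$$\Delta U_\mu=-2\sigma x^2+(\sigma x+\mu y)^2+\mu hx^2,$$

$$\Delta(xy)=h(1-\sigma)x^2-(\sigma+h\mu)xy-\mu y^2 .$$

Consequently

$$\Delta V_\mu=\big[-2\sigma+\sigma^2+\mu h+wh(1-\sigma)\big]x^2-(r\sigma+wh\mu)\,xy-(r\mu+\mu^2)\,y^2.\tag{6}$$

We have $wh\le\theta+2\mu h\le\sigma$. Also $r\sigma/\mu=rsh/\mu+r/8\le5/32$, because $rs\le a\le\mu/q$. The two cross terms therefore satisfy

$$r\sigma|xy|\le\tfrac12r\mu y^2+\tfrac5{64}\sigma x^2,\qquad wh\mu|xy|\le\mu^2y^2+\tfrac14\sigma^2x^2 .$$

After substitution in (6), the coefficient of $y^2$ is $-r\mu/2$. The coefficient of $x^2$ is at most

$$-2\sigma+\tfrac54\sigma^2+\tfrac5{64}\sigma+\theta+3\mu h\ \le\ -\tfrac32\sigma+\theta+\tfrac3{128}\mu\ \le\ -\tfrac12\theta-\tfrac18\mu .$$

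Using $\theta\ge rh$ and (5), we obtain

$$\Delta V_\mu\le-\frac{rh}2U_\mu-\frac\mu8x^2\le-\gamma V_\mu-\frac\mu8x^2 .$$

Summing over the coordinates proves the lemma. ∎

The last term of Lemma 3 pays for the randomness. Define the table errors

$$e_{ji}=z_i-z_j-f_{ji},\qquad S=\sum_j\sum_{i\in\mathcal N(j)}e_{ji}^2 .$$

***Lemma 4:*** The following two inequalities hold:

$$E\big\|\mathbf x'-E[\mathbf x']\big\|^2\le\frac q{16}\,\mathbf x^T\mathcal L\mathbf x+2qS,\qquad E[S']\le\Big(1-\frac q2\Big)S+\frac q{128}\,\mathbf x^T\mathcal L\mathbf x .$$

*Proof:* The only random term in $x_j'$ is $c_j$. Node $j$ accepts at most one message, so

$$\operatorname{Var}(c_j)\le E[c_j^2]=q\sum_{i\in\mathcal N(j)}\Big(\frac{x_i-x_j}8+e_{ji}\Big)^2\le q\sum_{i\in\mathcal N(j)}\Big(\frac{(x_i-x_j)^2}{32}+2e_{ji}^2\Big).$$

Summing over $j$ counts each edge twice and gives the first inequality.

Steps 2 and 3 give $e_{ji}'=(1-\xi_{ji})e_{ji}+h(x_i-x_j)$. Write $\delta=x_i-x_j$ and use $2h|e_{ji}\delta|\le\frac q2e_{ji}^2+\frac{2h^2}q\delta^2$. Then

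$$E[(e_{ji}')^2]\le(1-q)e_{ji}^2+2h|e_{ji}\delta|+h^2\delta^2\le\Big(1-\frac q2\Big)e_{ji}^2+\frac{3h^2}q\,\delta^2 .$$

Sum over ordered pairs of neighbors, and note that $6h^2/q=6q/1024\le q/128$. ∎

***Lemma 5:*** Let $\Phi=V(\mathbf x,\mathbf y)+8S$. In every state, $\phi\le\frac54\Phi$ and $E[\Phi']\le(1-\gamma)\Phi$.

*Proof:* The first claim follows from (5).

For the second, $\mathbf y'$ is determined by the current state, and the part of $V$ that is quadratic in $\mathbf x$ is exactly $\|\mathbf x\|^2$. Thus

$$E[V(\mathbf x',\mathbf y')]=V(E[\mathbf x'],\mathbf y')+E\|\mathbf x'-E[\mathbf x']\|^2 .$$

No covariance between different nodes appears. Lemmas 3 and 4 now give

$$E[\Phi']\le(1-\gamma)V+\Big(-\frac q8+\frac q{16}+\frac q{16}\Big)\mathbf x^T\mathcal L\mathbf x+\Big(1-\frac q4\Big)8S\le(1-\gamma)\Phi .\qquad∎$$

*The proof of Theorem 2:* Initially $S=0$ and $\hat x_1=0$, while $\hat y_l=-\theta\hat x_l/\mu_l$ for $l\ge2$. Since $\theta^2/(h\mu_l)\le s^2/a$, (5) gives $\Phi_0\le\frac65(1+s^2/a)\phi_0$.

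By Lemma 5, $\Phi_t$ is a nonnegative supermartingale whose unconditional mean is at most $e^{-\gamma t}\Phi_0$. The maximal inequality for such processes yields

$$\Pr\Big(\sup_{t\ge\tau}\phi_t>\varepsilon^2\Big)\le\frac{5\,e^{-\gamma\tau}\Phi_0}{4\varepsilon^2}\le\frac32\Big(1+\frac{s^2}a\Big)\Lambda e^{-\gamma\tau}\le\Lambda^{1-\kappa}.$$

If $p_g\le1/d$, then $q\ge p_g/e$. If $s=\Theta(\sqrt{a_1})$, then $r=\Omega(\sqrt{a_1})$ and $s^2/a=O(1)$. This gives the last statement. ∎

### B. Discussion of the upper bound in Theorem 2

A leader of maximum degree is joined by all its neighbors only if none of them is a leader. Hence $p_gp_s\le q$. Theorem 8(a) below shows that $(1+\alpha)a/d\le2a$. The convergence rate in (1) is therefore at most $2qa$.

For $a\le1$ and $s=\sqrt a$, our rate is $q\sqrt a/128$. So Theorem 2 improves (1) by a factor $\Omega(1/\sqrt a)$ on every such graph and for every $p_g$. For $a>1$, DRG Ave can use fewer rounds than One-Way DRG, since one of its rounds lets a leader receive up to $d-1$ values.

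Second-order flooding also uses fewer rounds. If a node can receive only one message per slot, however, each flooding round takes at least $d-1$ slots. Its bound then becomes at least of order $d^{3/2}/\sqrt a$ slots, compared with $d/\sqrt{a_1}$ for One-Way DRG.

### C. The expected number of total transmissions

***Theorem 6:*** Under the assumptions of Theorem 2, let $p_g\le1/d$ and $s=\Theta(\sqrt{a_1})$. The expected number of transmissions in the first $\tau$ rounds, including those that collide, is

$$O\!\left(\frac{\kappa\,n\,\log\Lambda}{\sqrt{a_1}}\right).$$

*Proof:* Only leaders transmit, once each. The expectation is $np_g\tau$, and $q\ge p_g/e$. ∎

The corresponding bound in [1] is $O(\kappa nd^2\log\Lambda/((1+\alpha)a))$. By Theorem 8(a), $d^2/((1+\alpha)a)\ge\max\{d/(2a),1\}$. Our bound is thus never of larger order, and it is smaller by a factor $\Omega(d/\sqrt a)$ when $a\le1$.

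As an example, place $n$ nodes on a ring and link each to the $k<n/2$ nearest nodes on either side. Then $a=4\sum_{j=1}^k\sin^2(\pi j/n)=\Theta(k^3/n^2)$. Any flooding scheme needs $\Omega(n/k)$ rounds to carry a value across the ring, and hence $\Omega(n^2/k)$ transmissions, whatever its weights. One-Way DRG uses $O(\kappa(n+n^2/k^{3/2})\log\Lambda)$.

### D. Lower bounds

Call an algorithm *coin-scheduled* if in round $t$ each node becomes a leader independently with a predetermined probability $p_t$, and exactly the leaders broadcast, under the collision rule of Section III. Message length, memory and computation are unrestricted. The nodes may know the whole graph.

***Theorem 7:*** For all integers $k,\ell\ge2$ there are infinitely many graphs with $d=2k+1$, all degrees at least $k+1$, and $a=\Theta(\ell^{-2})$, on which the following holds. Let $\varepsilon=1/(2n)$ and $\phi_0=1-1/n$. Suppose an algorithm has all estimates within $\varepsilon$ of $\bar v$ after $T$ rounds with probability at least $3/4$, for every input of potential $\phi_0$.

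(a) If the algorithm is coin-scheduled, then $T=\Omega(d\log\Lambda/\sqrt a)$, and it makes $\Omega(n\log\Lambda/\sqrt a)$ transmissions in expectation.

(b) If $k=2$, then $\sum_{t\le T}p_t=\Omega(\log\Lambda/\sqrt a)$ even when each leader and the nodes that hear it may also exchange arbitrary information within the round.

All implied constants are absolute.

*Proof:* By [21], there are infinitely many connected 3-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$. Take one, $X$, with $m\ge3k\ell$ vertices. Form $Y$ by replacing each edge of $X$ with a path of $\ell$ edges.

To form $G$, replace each vertex $o$ of $Y$ by a clique $C_o$ of $k$ nodes. Replace each edge $\{o,o'\}$ of $Y$ by a *relay* node adjacent to all of $C_o\cup C_{o'}$. The degrees are $k+1$, $k+2$ and $2k$. Appendix I shows that $a=\Theta(\ell^{-2})$.

We have $n\le3k\ell m\le m^2$, and $X$ has diameter at least $\log_2(m/3)$. So $Y$ has vertices $o,o'$ at distance $D\ge\frac\ell4\log_2n$. As $\Lambda=4n(n-1)$, this gives $D=\Omega(\log\Lambda/\sqrt a)$.

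Fix $j\in C_o$ and $j'\in C_{o'}$. Consider the two inputs that equal $+1$ and $-1$ at $j$ and vanish elsewhere, and run the algorithm on both with the same random choices. Let $A$ be the event that a time-ordered chain of received messages leads from $j$ to $j'$ within $T$ rounds. Outside $A$, node $j'$ has the same estimate in both runs, and this cannot be within $\varepsilon$ of both $1/n$ and $-1/n$. Hence $\Pr(A)\ge1/2$.

(a) A message passes from a given relay into a given adjacent clique only if the relay is a leader and no node of the clique is. In round $t$ this has probability

$$\pi_t=p_t(1-p_t)^k\le\min\{p_t,1/k\}.$$

On $A$, such events occur at increasing times along some walk of $D$ steps from $o$ in $Y$. There are at most $3^D$ such walks, and rounds are independent. Therefore

$$\frac12\le\Pr(A)\le\frac{3^D(\sum_t\pi_t)^D}{D!}\le\Big(\frac{3e\sum_t\pi_t}D\Big)^D .$$

So $\sum_{t\le T}\pi_t\ge D/(6e)$. This gives $T\ge kD/(6e)$ and $n\sum_{t\le T}p_t\ge nD/(6e)$.

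(b) The nodes $j,j'$ are at distance $2D$ in $G$, and a group has diameter at most two. On $A$ there are thus $D$ leaders at increasing times, the first within distance two of $j$ and each later one within distance two of its predecessor. All degrees are at most four, so there are at most $17^D$ such node sequences. As before, $\frac12\le(17e\sum_tp_t/D)^D$. ∎

For well-connected graphs a simpler argument applies. On any graph, a coin-scheduled algorithm with $p_t=p_g\le1/2$ leaves a given node silent with probability $(1-p_g)^T$. The same two inputs show that confidence $1-1/\Lambda$ requires $(1-p_g)^T\le2/\Lambda$. Thus $T=\Omega(\log\Lambda/p_g)$, which matches Theorem 2 when $a\ge1$, $p_g\le1/d$ and $\kappa=2$.

### E. The running time of DRG Ave

We now return to the algorithm of [1]. Let $m_i$ be the mean of $\mathbf x$ over $\tilde{\mathcal N}(i)$. Define a symmetric matrix $Q$ by

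$$\mathbf x^TQ\mathbf x=\sum_i\sum_{j\in\tilde{\mathcal N}(i)}(x_j-m_i)^2=\sum_i\frac1{d_i+1}\sum_{\{j,k\}\subseteq\tilde{\mathcal N}(i)}(x_j-x_k)^2,\tag{7}$$

and let $b$ be its smallest eigenvalue on $\mathbf u^\perp$.

***Theorem 8:*** Let $G$ be connected and $p_g\le1/d$.

(a) We have

$$\max\Big\{\frac{4a}{a+2},\ \frac{(1+\alpha)a}d\Big\}\le b\le\min\{2a,\ d\}.$$

In particular, $\frac43a\le b\le2a$ when $a\le1$.

(b) For $\kappa,\Lambda\ge2$, DRG Ave reaches accuracy $\varepsilon$ within $\lceil e^2\kappa\log\Lambda/(p_gb)\rceil$ rounds with probability at least $1-\Lambda^{1-\kappa}$.

(c) If $p_gb\le1/2$ and $\Lambda\ge\max\{n^2,256\}$, some input with $\phi_0=\Lambda\varepsilon^2$ needs at least $\log\Lambda/(16p_gb)$ rounds to reach accuracy $\varepsilon$ with probability $1-1/\Lambda$.

*Proof:* (a) A mean minimizes the sum of squared deviations. Replacing $m_i$ in (7) by $x_i$ gives $Q\preceq2\mathcal L$, and replacing it by $0$ gives $Q\preceq dI$.

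As observed in [1], the last sum in (7) contains each edge of $H$ at least once and each edge of $G$ at least twice. This gives $b\ge(1+\alpha)a/d$.

For the remaining bound, let $\mathbf x\perp\mathbf u$ and put $g_i=(x_i+m_i)/2$. For each edge $\{i,j\}$,

$$2(g_i-g_j)^2=\tfrac12\big[(x_i-m_j)-(x_j-m_i)\big]^2\le(x_i-m_j)^2+(x_j-m_i)^2 .$$

The terms of (7) with $j=i$ add up to $4\|\mathbf x-\mathbf g\|^2$. With $\bar g$ the mean of $\mathbf g$, it follows that

$$\mathbf x^TQ\mathbf x\ge4\|\mathbf x-\mathbf g\|^2+2\mathbf g^T\mathcal L\mathbf g\ge4\|\mathbf x-\mathbf g\|^2+2a\|\mathbf g-\bar g\mathbf u\|^2 .$$

The triangle and Cauchy–Schwarz inequalities give

$$\|\mathbf x\|^2\le\|\mathbf x-\bar g\mathbf u\|^2\le\big(\|\mathbf x-\mathbf g\|+\|\mathbf g-\bar g\mathbf u\|\big)^2\le\Big(\frac14+\frac1{2a}\Big)\mathbf x^TQ\mathbf x .$$

(b) The groups of a round are disjoint, so the round applies an orthogonal projection $W$ to $\mathbf x$. Let $M=I-E[W]$. The expected decrease of $\phi$ is $\mathbf x^TM\mathbf x$. A group $B$ contributes $|B|^{-1}\sum_{\{j,k\}\subseteq B}(x_j-x_k)^2$ to the decrease.

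Fix $\{j,k\}\subseteq\tilde{\mathcal N}(i)$. Both nodes belong to the group of $i$ whenever $i$ is the only leader in $\tilde{\mathcal N}(j)\cup\tilde{\mathcal N}(k)$. This event has probability at least $p_g(1-p_g)^{2(d-1)}\ge p_g/e^2$. The group has at most $d_i+1$ members, so (7) gives $M\succeq p_gQ/e^2$. Thus $E[\phi_t]\le(1-p_gb/e^2)^t\phi_0$, and Markov's inequality proves (b).

(c) The contribution of the group of $i$ is at most $\sum_{j\in\tilde{\mathcal N}(i)}(x_j-m_i)^2$, and this group exists with probability $p_g$. Hence $M\preceq p_gQ$. So $M$ has an eigenvector $\mathbf x^{(0)}\perp\mathbf u$ with eigenvalue $\lambda\le p_gb\le1/2$. Scale it to have potential $\phi_0$ and use it as the input.

Then $E[\mathbf x^{(t)}]=(1-\lambda)^t\mathbf x^{(0)}$, and $\|\mathbf x^{(t)}\|\le\sqrt{\phi_0}$ always. If the stated accuracy and confidence hold at round $t$, then

$$e^{-2\lambda t}\le(1-\lambda)^t\le\frac{E\|\mathbf x^{(t)}\|}{\sqrt{\phi_0}}\le\sqrt{\frac n\Lambda}+\frac1\Lambda\le2\Lambda^{-1/4}\le\Lambda^{-1/8}.$$

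This forces $t\ge\log\Lambda/(16p_gb)$. ∎

At $p_g=1/d$, part (b) gives $O(\kappa d\log\Lambda/b)$ rounds. By (a), this improves the general bound $O(\kappa d^3\log\Lambda/((1+\alpha)a))$ of [1] by a factor $\Omega(d)$ on every graph. It is also never of larger order than (1) with any choice of $p_g$, because $p_gp_s\le q\le1/d$.

### F. One-way grouping with failures

***Corollary 9:*** (a) Suppose a collision-free GCM from $i$ is decoded at $j$ with probability $\rho_{ji}\ge\rho>0$, independently of the leader coins and of other rounds. Suppose that all nodes know $\rho$ and that $j$ knows $\rho_{ji}$. Multiply the acceptance probability by $\rho/\rho_{ji}$. Then Theorem 2 holds with $q$ replaced by $\rho q$, both in the algorithm and in $\gamma$.

(b) From arbitrary values of $\mathbf v$, $\mathbf z$ and the tables, $E[\phi_t]\le\frac54(1-\gamma)^t\Phi_0$, and all estimates converge to $\bar v$ almost surely.

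*Proof:* In (a), the indicators satisfy (3) with $\rho q$ in place of $q$. For (b), Lemma 5 holds in every state, and it makes $\sum_tE[\phi_t]$ finite. ∎

Part (b) covers corrupted registers and changed inputs. It also covers a permanent change of topology, provided the new graph is connected, $d$ still exceeds every degree, and the nodes update their neighbor lists. The estimates then converge to the mean of the current inputs, at the rate given by the new graph.

## VI. PRACTICAL CONSIDERATIONS

Node $j$ stores $d_j+O(1)$ numbers, whereas DRG Ave stores $O(1)$. By maintaining the sum of its table, it performs $O(1)$ arithmetic operations per round. The totals $z_j$ drift linearly in time, although only their differences are used. We have not analyzed finite precision.

If no estimate of $a$ is available, the nodes can take $s=1$ and $p_g=1/d$. Theorem 2 then gives

$$O\Big(\frac d{a_1}\Big(\kappa\log\Lambda+\log\frac1{a_1}\Big)\Big)$$

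rounds, with $n/d$ expected transmissions per round. For $a\le1$ this matches the round bound of DRG Ave up to the additive logarithm, and its bound on transmissions per round is smaller by a factor of order $d$.

The constants in Fig. 1 were chosen to simplify the proof. Our comparisons are asymptotic, and we report no simulations.

## VII. CONCLUSION

Random grouping can converge to the true average using group calls alone. With neighbor tables and an estimate of the algebraic connectivity, each node broadcasts $O(\kappa\log\Lambda/\sqrt{a_1})$ times in expectation, despite collisions. This is optimal in the worst case for coin-scheduled algorithms. For the original DRG Ave with $p_g\le1/d$ and $a\le1$, counting incomplete groups shows that the convergence rate has order $p_ga$. We do not know whether the bounds (2) can be reached with a constant number of registers per node, or under unknown asymmetric link losses.

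## APPENDIX I: THE ALGEBRAIC CONNECTIVITY OF THE GRAPHS IN THEOREM 7

For a function $F$ on a graph $Z$, let $\mathcal D_Z(F)$ be the sum of its squared differences over the edges of $Z$.

We first bound $a(Y)$. Let $F$ be a function on $Y$, and let $c$ be its mean over the vertices of $X$. Each of the paths $P$ that replace the edges of $X$ has $\ell+1$ vertices. Choose an end $o_P$ of each. By Cauchy–Schwarz, $(F_o-F_{o_P})^2\le\ell\,\mathcal D_P(F)$ for $o\in P$, and $\mathcal D_X(F)\le\ell\,\mathcal D_Y(F)$. Each vertex of $X$ is an end of three paths, and $a(X)\ge3-2\sqrt2>1/6$. Therefore

$$\sum_{o\in Y}(F_o-c)^2\le2(\ell+1)\big[\ell\,\mathcal D_Y(F)+18\,\mathcal D_X(F)\big]\le76\,\ell^2\,\mathcal D_Y(F).\tag{8}$$

Now let $\psi$ be a function on $G$, and let $F_o$ be its mean on $C_o$. Counting only the edges at relays gives

$$\mathcal D_G(\psi)\ge\sum_{\text{relays }i}\ \sum_{o:\ C_o\subseteq\mathcal N(i)}\Big[k(F_o-\psi_i)^2+\sum_{j\in C_o}(\psi_j-F_o)^2\Big].\tag{9}$$

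In particular, $\mathcal D_Y(F)\le\frac2k\mathcal D_G(\psi)$.

Assign each relay to one of its two cliques. Let $\tilde\psi$ equal $F_o$ on $C_o$ and on the at most three relays assigned to it. By (9), $\|\psi-\tilde\psi\|^2\le\mathcal D_G(\psi)$. By (8),

$$\|\tilde\psi-c\mathbf u\|^2\le76(k+3)\ell^2\,\mathcal D_Y(F)\le380\,\ell^2\,\mathcal D_G(\psi).$$

Hence $\|\psi-c\mathbf u\|^2\le762\,\ell^2\,\mathcal D_G(\psi)$, which shows that $a(G)\ge1/(762\,\ell^2)$.

For the reverse bound, take one path $o_0,\dots,o_\ell$. Let $\psi=\min\{t,\ell-t\}$ on $C_{o_t}$, let $\psi=0$ on all other cliques, and give each relay the mean of the values on its two cliques. Then $\mathcal D_G(\psi)\le k\ell/2$ and $\|\psi\|^2=\Omega(k\ell^3)$. The support of $\psi$ contains at most half the nodes, so subtracting the mean leaves at least half of $\|\psi\|^2$. Thus $a(G)=O(\ell^{-2})$. ∎
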